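# Time shift of the escape rate in periodically driven Ornstein–Uhlenbeck processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the maximum of the exact long-time escape rate of an Ornstein–Uhlenbeck process with a smooth periodic force and an absorbing threshold. If the derivative of the force vanishes exactly twice per period, the rate attains its global maximum strictly after the force does and strictly before the noise-free trajectory does. This holds for every amplitude, frequency, noise strength and threshold. For sinusoidal driving the phase lag therefore lies between $0$ and $\arctan\omega$, with time in units of the relaxation time. Both ends are approached at weak noise, the upper one for a high threshold and the lower one for a threshold well below the minimum of the potential. For every smooth nonconstant periodic force, the height of the maximum is enclosed between two static rates. The proofs use an exact reduction to an autonomous nonlinear diffusion equation.

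## 1 Introduction

An overdamped particle in a parabolic well, pushed by a periodic force and removed at a threshold, is one of the simplest models of escape with a time-dependent rate. In neuroscience it describes the membrane potential of a leaky integrate-and-fire neuron up to its next spike. In units of the relaxation time the Langevin equation is

$$\dot x=-x+f(t)+\sqrt{2D}\,\xi(t),\tag{1}$$

where $\xi$ is white Gaussian noise. The density of the surviving particles obeys

$$\rho_t=D\rho_{xx}+\big((x-f(t))\rho\big)_x\quad(x<a),\qquad \rho(a,t)=0 .\tag{2}$$

Throughout, $f$ is smooth and $T$-periodic, while $D>0$ and $a\in\mathbb R$ are arbitrary. If $P(t)=\int\rho\,dx$ is the survival probability, then $-\dot P/P$ approaches a periodic function $\kappa(t)$ that does not depend on the starting point. We call $\kappa$ the escape rate.

Two simpler quantities serve for comparison. The first is the noise-free trajectory $m(t)$, the periodic solution of $\dot m=-m+f$. The second is the static rate $\Lambda(c)$ for a constant force $c$. It is the lowest Dirichlet eigenvalue of

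$$-D\partial_y^2+\frac{y^2}{4D}-\frac12\qquad\text{on } y<a-c,\tag{3}$$

and it increases continuously and strictly from $0$ to $\infty$ with $c$.

For slow driving and high barriers, Schindler, Talkner and Hänggi [1,2] replaced $\kappa(t)$ by the instantaneous rate $\Lambda(f(t))$, which they approximated by a closed formula. In their numerical tests the true maxima came later and were lower than predicted. We ask how late and how low the maximum can be, and whether it can ever come early.

The results on the phase of the rate that we know of involve a limit or an approximation. Linear response theory gives the phase of the firing rate of the neuron with reset for weak driving [3,4]. Weak-noise theories give the instantaneous rate over a modulated barrier [5–7]. Approximate hazard models express the rate through the current values of $m$ and $\dot m$ [8–10]. The non-asymptotic theorems [11,12] on related periodic parabolic problems concern the principal Floquet exponent. This corresponds to the period average of the rate and carries no phase information.

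Our main objective is an answer without a small parameter. For $f=A\cos\omega t$ with $A>0$, we show that every global maximum point $t_*$ of $\kappa$ satisfies, modulo $T$,

$$0<\omega t_*<\arctan\omega,\qquad \Lambda\Big(\frac{A}{\sqrt{1+\omega^2}}\Big)<\kappa(t_*)<\Lambda(A\cos\omega t_*).\tag{4}$$

The phase bounds come from an ordering principle, valid whenever $\dot f$ has exactly two zeros per period: along the cycle, the exact rate is a strictly increasing function of the pair $(f,m)$.

## 2 Reduction to an autonomous model

Dividing $x$, $a$ and $f$ by $\sqrt D$ leaves the rate unchanged, so we put $D=1$ in the proofs unless stated otherwise. We use the standard local $L^p$ and Schauder estimates, the strong maximum principle and Hopf's boundary lemma for parabolic equations [13].

Let $y=x-m(t)$, so that the threshold moves as $S(t)=a-m(t)$. Write $\rho=\varphi(y)h(y,t)$, where $\varphi$ is the standard normal density. Then $h_t=h_{yy}-yh_y$, and

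$$h(y,t)=\mathbb E\big[h(Z_t,0);\ Z_s<S(t-s)\text{ for }0\le s\le t\big].\tag{5}$$

Here $Z_s=ye^{-s}+G_s$ is the undriven process started at $y$, and $G$ is a centered Gaussian process.

With respect to $\varphi\,dy$, the map $h(\cdot,0)\mapsto h(\cdot,T)$ has a strictly positive kernel bounded by the Mehler kernel. It is therefore a Hilbert–Schmidt operator on $L^2(\varphi\,dy)$. By Jentzsch's theorem [14], the spectral radius $e^{\mu_1T}$ of such an operator is an algebraically simple eigenvalue with positive left and right eigenfunctions, and all other eigenvalues have smaller modulus.

Hence, for a point mass or any nonzero nonnegative initial value $h\in L^2(\varphi\,dy)$, the functions $e^{-\mu_1nT}h(y,t+nT)$ converge to a positive multiple of one positive Floquet solution. The convergence holds in $L^2$, and also locally with all derivatives up to the boundary. From now on $\rho=\varphi h$ denotes this Floquet solution. Its rate $\kappa=-\rho_y(S,t)/P$ is smooth and periodic, and it is positive by Hopf's lemma.

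**The function $h$ is nonincreasing and log-concave in $y$.** To see this, take the initial value $1$ in (5). The event in (5) shrinks as $y$ grows and is convex in $(y,G)$. Marginals of log-concave functions are log-concave by Prékopa's theorem [15]. Apply this to the constraints $Z_s\le S(t-s)-\varepsilon$ at finitely many times, let the times become dense, and let $\varepsilon\to0$. Both properties pass to the long-time limit. A similar use of log-concavity for this model appears in [16].

The following estimate controls the far field.

**Lemma 1.** *Let $d(r,t)$ be smooth and $T$-periodic, and suppose that for large $r$*
$$d_t=\alpha d_{rr}+(\beta-r)d_r-d,$$
*with $\alpha\ge0$ and $\beta$ bounded. If $d=O(r)$, then $d=O(r^{-1/2})$, uniformly in $t$.*

*Proof.* Applied to $r^{-1/2}$ or to $r^2$, the operator on the right gives a negative result for $r\ge R$, if $R$ is large. Choose $C$ with $|d|\le CR^{-1/2}$ at $r=R$. Then $\pm d-Cr^{-1/2}-\varepsilon r^2$ has no positive maximum in $r\ge R$ and tends to $-\infty$, so it is nonpositive. Let $\varepsilon\to0$. ∎

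We now combine two classical changes of variables. The first is a Cole–Hopf transformation of the cumulative density,

$$F(y,t)=\int_{-\infty}^y\rho(\eta,t)\,d\eta,\qquad W=F_y/F .$$

It removes the decay of the total probability, so $W$ is periodic. The second is a hodograph transformation, which takes the value of $W$ as the new coordinate.

**Proposition 1.** *The map $W(\cdot,t)$ is a decreasing diffeomorphism of $(-\infty,S(t)]$ onto $[0,\infty)$. Let $Y(w,t)$ be its inverse and put $u=Y+w$. Then $u$ is smooth and periodic, and*

$$u_t=k_w-wu_w-u,\qquad k=\frac1{1-u_w},\qquad w\ge0,\tag{6}$$

$$u(0,t)=a-m(t),\qquad k(0,t)=\kappa(t).\tag{7}$$

*The function $k$ lies between two positive constants, $k_w$ is bounded, and $u,u_t\to0$ uniformly as $w\to\infty$.*

*Proof.* The function $\ell=h_y/h$ is nonpositive and nonincreasing in $y$. It is therefore bounded for $y\le\min S-1$. In particular the current $-\varphi h_y$ vanishes as $y\to-\infty$, and integrating the Fokker–Planck equation gives $F_t=F_{yy}+yF_y$. Consequently

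$$W_t=W_{yy}+(2W+y)W_y+W.\tag{8}$$

At $y=S$ we have $W=0$ and $-W_y=\kappa>0$.

Let $\langle\cdot\rangle$ denote the average over $\eta<y$ with weight $\rho(\eta,t)/F(y,t)$. Since $\rho_y=(\ell-y)\rho$, we have $W=\langle\ell(\eta)-\eta\rangle$. For $y<S$ this gives

$$p:=W+y=\langle y-\eta+\ell(\eta)\rangle,\qquad -W_y=W\,\langle y-\eta+\ell(\eta)-\ell(y)\rangle>0 .$$

For sufficiently negative $y$ we have $\rho_y\ge\rho$, hence $F\le\rho$, and hence $\langle y-\eta\rangle=F^{-1}\int_{-\infty}^yF\le1$. Thus $p$ is bounded. By (8),

$$p_t=p_{yy}+(2p-y)p_y-p,$$

so Lemma 1 with $r=-y$ yields $p=O(|y|^{-1/2})$.

To bound the derivatives, fix a very negative $y_1$ and set $\hat p(\eta,s)=p(y_1e^s+\eta,t+s)$ for $|\eta|\le1$ and $-1\le s\le0$. This function obeys the same equation with $\eta$ in place of $y$, so its coefficients are bounded independently of $y_1$. Interior estimates give $|p_y|+|p_{yy}|=O(|y|^{-1/2})$. Therefore $W_y\to-1$, $W_{yy}$ is bounded, and $W_t=O(|y|^{1/2})$.

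It follows that $W(\cdot,t)$ is a diffeomorphism and that $k=-W_y(Y,t)=1/(1-u_w)$ lies between positive constants. Moreover $u=p(Y,t)\to0$, and $k_w=W_{yy}/k$ is bounded. From (8),

$$u_t=Y_t=W_t/k=k_w-2w-Y+w/k=k_w-wu_w-u .$$

Finally, $u_t=O(w^{1/2})$ satisfies the equation of Lemma 1 with $\alpha=k^2$ and $\beta=2kk_w$. Hence $u_t\to0$. ∎

Equation (6) contains neither the force nor any parameter. The driving enters only through the boundary value of $u$. For a constant force $c$, the function $u$ is independent of time and $k(0)=\Lambda(c)$.

## 3 Analysis of the maxima

We compare solutions of (6) through the linear equation

$$d_t=(\alpha d_w)_w-wd_w-d\qquad\text{on } Q=[0,\infty)\times\mathbb R,\tag{9}$$

where $\alpha$ is smooth, positive and $T$-periodic. A *response* is a smooth $T$-periodic solution of (9) that tends to zero uniformly as $w\to\infty$. It has three boundary quantities,

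$$b=d(0,\cdot),\qquad j=-(\alpha d_w)(0,\cdot),\qquad \gamma=\dot b+b=(\alpha d_w)_w(0,\cdot).$$

Proposition 1 supplies two kinds of responses. For two forces $f$ and $\tilde f$ of period $T$ we have

$$d=\tilde u-u,\qquad \alpha=k\tilde k,\qquad(\gamma,b,j)=(f-\tilde f,\ m-\tilde m,\ \kappa-\tilde\kappa).\tag{10}$$

For a single force we have

$$d=-u_t,\qquad\alpha=k^2,\qquad(\gamma,b,j)=(\dot f,\dot m,\dot\kappa).\tag{11}$$

The negative of a response is again a response.

**Lemma 2.** *Let $d$ be a response, $\Omega$ a connected component of $\{d>0\}\subset Q$, and $(w,t)\in\Omega$. Then $\Omega$ contains a point $(0,s)$ with $s\le t$, and*

$$e^td(w,t)\le\sup\{e^sb(s):\ s\le t,\ (0,s)\in\Omega\}.$$

*Proof.* Let $0<\theta<1$. On $\Omega\cap\{s\le t\}$ the function $e^{\theta s}d$ attains a positive maximum, because it tends to zero at infinity and on the relative boundary of $\Omega$. At a maximum point with $w>0$, equation (9) would give $0\le d_s+\theta d\le(\theta-1)d<0$. So the maximum lies on $w=0$. Let $\theta\to1$. ∎

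The next lemma contains three sign rules. The third is the main step. Its proof uses the planar topology of nodal sets, as in lap-number arguments [17]. The additional ingredient is that a vanishing time average keeps the positive regions of different periods apart.

**Lemma 3.** *Let $d$ be a response with $\gamma\not\equiv0$.*

*(a) If $b(t)\ge0$ and $e^sb(s)\le e^tb(t)$ for all $s\le t$, then $j(t)>0$.*

*(b) If $j\le0$ everywhere and $j(t)=0$, then $\gamma(t)>0$.*

*(c) Suppose that $\int_0^Td(w,s)\,ds=0$ for every $w$, and that $\gamma$ has exactly two zeros per period. If $b(t)\ge0$ and $\gamma(t)\ge0$, then $j(t)>0$.*

*Proof of (a).* By Lemma 2, $e^sd(w,s)\le e^tb(t)$ for all $w\ge0$ and $s\le t$. The function $e^sd$ solves (9) without the last term. Equality at a point with $w>0$ would make it constant at all earlier times, and periodicity would then force $d\equiv0$. Hence the inequality is strict for $w>0$, and Hopf's lemma gives $d_w(0,t)<0$.

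*Proof of (b).* We first show that $d_w\ge0$ on $Q$. Otherwise $d(w_1,s)-d(w_2,s)$ has a positive maximum over all $s$ and all $0\le w_1\le w_2\le\infty$, where $d(\infty,s)=0$. At this maximum $w_1<w_2$.

At $w_1$ we have $d_w=0$ and $d_{ww}\le0$. This also holds if $w_1=0$, because $d_w(0,s)\ge0$ by assumption. So $d_s\le-d$ at $w_1$. Similarly $d_s\ge-d$ at $w_2$, trivially so if $w_2=\infty$. The time derivative of the difference is thus negative at its maximum, which is impossible.

Hence $z=\alpha d_w\ge0$. This function solves the linear parabolic equation

$$(z/\alpha)_t=z_{ww}-w(z/\alpha)_w-2z/\alpha,$$

and $z\not\equiv0$ because $z_w(0,\cdot)=\gamma$. Periodicity and the strong maximum principle give $z>0$ for $w>0$. Since $z(0,t)=0$, Hopf's lemma gives $\gamma(t)=z_w(0,t)>0$.

*Proof of (c).* Both $b$ and $\gamma$ have mean zero. Thus $\gamma>0$ on an interval $(s_0,s_1)$ and $\gamma<0$ on $(s_1,s_0+T)$. The function $B=e^sb$ has derivative $e^s\gamma$ and takes both signs in every period. Therefore $b(s_0)<0<b(s_1)$, and $b$ has exactly two zeros $t_0,t_1$ per period, with

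$$s_0<t_0<s_1<t_1<s_0+T.\tag{12}$$

It is positive on $I=(t_0,t_1)$. The hypothesis on $t$ means that $t\in[t_0,s_1]$ modulo $T$.

Let $\Omega$ be the component of $\{d>0\}$ containing $\{0\}\times I$. We claim that $\Omega$ contains no other point with $w=0$. Otherwise some path in $\Omega$ joins $(0,s)$ to $(0,s+nT)$, with $s\in I$ and $n\ne0$. Its translates by multiples of $nT$ form a curve $\Gamma$ that runs from time $-\infty$ to time $+\infty$ and on which $d>0$.

Let $R$ be the largest value of $w$ on $\Gamma$. Then $R>0$, because $b$ changes sign. On the line $w=R$ the function $d$ takes a positive value. Since its mean vanishes, it also takes a negative value there. By Lemma 2 applied to $-d$, this negative point is joined to $w=0$ by a path on which $d<0$. Part of that path crosses the strip $0\le w\le R$ from one side to the other, so it meets $\Gamma$. This contradiction proves the claim. Lemma 2 now shows that $\Omega\subset\{s>t_0\}$.

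Let $t_0<t\le s_1$. Since $B$ increases strictly on $[t_0,t]$, Lemma 2 gives $e^sd\le B(t)$ on $\Omega\cap\{s\le t\}$. This set contains a small rectangle $[0,\varepsilon]\times[t-\varepsilon,t]$. Equality at a point with $0<w<\varepsilon$ and $s>t-\varepsilon$ would make $B$ constant on an interval, by the strong maximum principle. Hopf's lemma therefore gives $j(t)>0$.

Finally, suppose that $j(t_0)\le0$. Since $(\alpha d_w)_w=\gamma>0$ at $(0,t_0)$, we get $d(w,t_0)>0$ for small $w>0$. Also $d_t(0,t_0)=\gamma(t_0)>0$. Hence $d>0$ on a small rectangle $[0,\varepsilon]\times[t_0,t_0+\varepsilon]$, except at the corner $(0,t_0)$. This puts $(\varepsilon,t_0)$ in $\Omega$, contrary to $\Omega\subset\{s>t_0\}$. ∎

The first two rules bound the height of the maximum for every waveform.

**Theorem 1.** *Let $f$ be nonconstant, and let $t_*$ be a global maximum point of $\kappa$. Then*

$$\Lambda(\max m)<\kappa(t_*)<\Lambda(f(t_*)).\tag{13}$$

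*Proof.* Use (10) with the constant force $\tilde f=\max m$. Then $b\le0$, and $b$ vanishes where $m$ is maximal. Rule (a) gives $\kappa>\Lambda(\max m)$ at that time.

Next take $\tilde f=c$, where $\Lambda(c)=\kappa(t_*)$. Then $j\le0$ and $j(t_*)=0$. Rule (b) gives $f(t_*)>c$. ∎

We call $f$ *single-peaked* if $\dot f$ has exactly two zeros per period. By (12), applied to (11), $m$ is then single-peaked too. The extrema occur in the cyclic order: minimum of $f$, minimum of $m$, maximum of $f$, maximum of $m$. Let $t_f$ be a maximum point of $f$ and $t_m$ the next maximum point of $m$.

**Theorem 2.** *Let $f$ be single-peaked.*

*(i) If $t\not\equiv t'\pmod T$, $f(t)\ge f(t')$ and $m(t)\ge m(t')$, then $\kappa(t)>\kappa(t')$.*

*(ii) If $\dot f(t)\ge0$ and $\dot m(t)\ge0$, then $\dot\kappa(t)>0$ and $\kappa(t)<\Lambda(f(t))$. If $\dot f(t)\le0$ and $\dot m(t)\le0$, then $\dot\kappa(t)<0$ and $\kappa(t)>\Lambda(f(t))$.*

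*(iii) Every global maximum point of $\kappa$ satisfies $t_f<t_*<t_m$ modulo $T$.*

*Proof.* (i) Use (10) with $\tilde f=f(\cdot+\tau)$, where $\tau\equiv t'-t$ and $0<\tau<T$. Then $d=u(w,\cdot+\tau)-u(w,\cdot)$ has mean zero for every $w$.

A zero $s$ of $\gamma$ corresponds to an interval $(s,s+\tau)$ that is a component of $\{f>c\}$ or of $\{f<c\}$, for some $c\in(\min f,\max f)$. In either case the length of the component depends continuously and strictly monotonically on $c$, with range $(0,T)$. So $\gamma$ has exactly two zeros per period, and rule (c) applies.

(ii) The signs of $\dot\kappa$ follow from rule (c), applied to (11) and to its negative.

Let $\dot f(t),\dot m(t)\ge0$ and put $c=f(t)$. By (10) there is a response with $(\gamma,b,j)=(c-f,\ c-m,\ \Lambda(c)-\kappa)$. It satisfies $b(t)=\dot m(t)\ge0$. On $[t-T,t]$ the function $\gamma$ is first nonpositive and then nonnegative. Hence on this interval

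$$e^sb(s)\le\max\{e^{t-T}b(t),\,e^tb(t)\}=e^tb(t).$$

Periodicity extends the bound to all $s\le t$, and rule (a) gives $\kappa(t)<\Lambda(c)$. If $\dot f(t),\dot m(t)\le0$, the same argument applies to the negative of this response.

(iii) By (ii), $t_*$ is not $t_m$ and does not lie on the closed arc from the minimum of $m$ to $t_f$. It remains to exclude $\dot m(t_*)<0$. In that case there is a time $t$ with $m(t)=m(t_*)$ and $\dot m(t)>0$. Since $f=m+\dot m$, we have $f(t)>f(t_*)$. Then (i) gives $\kappa(t)>\kappa(t_*)$, a contradiction. ∎

Part (i) cannot hold for all periodic forces. If $m$ has two equal maxima per period, the pair $(f,m)$ takes the same value at both.

For $f=A\cos\omega t$ we have $m=A\cos\vartheta\,\cos(\omega t-\vartheta)$ with $\vartheta=\arctan\omega$. Theorems 1 and 2 then give (4). The same window contains the phase of the first harmonic of the rate. Indeed, part (i) gives $\kappa(s)>\kappa(-s)$ and $\kappa(t_m-s)>\kappa(t_m+s)$ for $0<s<T/2$. Multiplying by $\sin\omega s$ and integrating, we obtain

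$$0<\arg\int_0^T\kappa(t)e^{i\omega t}\,dt<\arctan\omega .\tag{14}$$

The table evaluates (4) for the two main parameter sets of [1], where $\Delta U=(a-f)^2/2$. The last column encloses the height of the static barrier whose rate equals $\max\kappa$.

| $\omega$ | range of $\Delta U/D$ | shift $t_*/T$ | equivalent static barrier $/D$ |
|---|---|---|---|
| $0.05$ | $[5,8]$ | $(0,\ 0.0080)$ | $(5,\ 5.002)$ |
| $0.5$ | $[3,8]$ | $(0,\ 0.074)$ | $(3,\ 3.21)$ |

In the first case the exact instantaneous eigenvalue already fixes the height of the maximum very accurately. Any appreciable excess of the closed formula of [1] there comes from its approximation of that eigenvalue.

We finally examine how far Theorem 2 could be improved. Neither end of the window can be moved, and the rate need not have a single local maximum inside it.

**Theorem 3.** *In (i) and (ii), fix a single-peaked force and a threshold, and let $D\to0$.*

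*(i) If $a>\max m$, then $t_m-t_*=O(\sqrt D)$.*

*(ii) If $a<\min(f-\dot f)$, then $f(t_f)-f(t_*)=O(D^{2/3})$. In particular $t_*\to t_f$.*

*(iii) For all $a$, $D$, $T$ and $N$ there is a single-peaked force for which $\kappa$ has at least $N$ local maxima in $(t_f,t_m)$.*

*Proof.* In (i) and (ii) we restore $D$, and $C$ denotes constants independent of $D\le1$. In (3), take a trial function supported within distance $D^{2/3}$ of the boundary. For $c$ in a bounded set this gives

$$\Lambda(c)\le\frac{(c-a)^2}{4D}+CD^{-1/3}.\tag{15}$$

(i) Since $S>0$ and $h$ is nonincreasing, $P(t)\ge h(0,t)/2$. Hence

$$\rho\le2P(t)\,(2\pi D)^{-1/2}e^{-y^2/2D}\qquad\text{for }0\le y\le S(t).$$

By (13) and (15), $\kappa\le C/D$, so $P(s)\le CP(t)$ for $t-D\le s\le t$. On the rectangle $a-D\le x\le a$, $t-D\le s\le t$ we have $y\ge S(t)-CD>0$ for small $D$. There we obtain

$$\rho\le CP(t)D^{-1/2}e^{-S(t)^2/2D}.$$

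Rescaling this rectangle to the unit square turns (2) into an equation with unit diffusion and uniformly bounded coefficients. The boundary gradient estimate bounds the current $D|\rho_x(a,t)|$ by $C$ times the supremum of $\rho$ on the rectangle. Therefore

$$\kappa(t)\le CD^{-1/2}e^{-S(t)^2/2D}.$$

For $c<a$, the classical weak-noise formula for the static rate [2,18] is

$$\Lambda(c)\sim\frac{a-c}{\sqrt{2\pi D}}\,e^{-(a-c)^2/2D}.$$

The lower bound in (13) thus yields $S(t_*)^2\le S(t_m)^2+CD$. The minimum of $S$ is unique modulo $T$, and it is nondegenerate because $\ddot S(t_m)=-\dot f(t_m)>0$. This proves (i).

(ii) We use a comparison in the spirit of the tangent approximation [19]. Put $r=a-x$ and $q=f-a$. The assumption says $q>\dot q$. Evaluating it at the minimum of $q$ shows that $q>0$. The substitution $\rho=e^{-(r^2+2qr)/4D}\psi$ gives

$$\psi_t=D\psi_{rr}-V\psi,\qquad V=\frac{(r+q)^2-2\dot q\,r}{4D}-\frac12,$$

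and $V$ increases with $r\ge0$.

Thus $\psi/r$ is a radial solution of the three-dimensional heat equation with potential $V$. The class of nonnegative, radially nonincreasing functions is preserved by Gaussian convolution and by multiplication with $e^{-V\Delta t}$. Approximating the time integral in the Feynman–Kac formula by Riemann sums shows that the evolution preserves this class. Start from $\psi/r=\mathbf 1_{r<1}$ and pass to the long-time limit. The Floquet solution then satisfies $\psi\le r\psi_r(0,t)$, and so

$$P(t)\le\psi_r(0,t)\int_0^\infty re^{-qr/2D}\,dr,\qquad \kappa(t)=\frac{D\psi_r(0,t)}{P(t)}\ge\frac{q(t)^2}{4D}.$$

Together with (13) and (15), this gives

$$\frac{q(t_f)^2}{4D}\le\kappa(t_*)\le\frac{q(t_*)^2}{4D}+CD^{-1/3},$$

which proves (ii).

(iii) Put $D=1$ and $f=\varepsilon f_1$, and let $m_1$ be the noise-free trajectory of $f_1$. By Lemma 2, $u$ differs uniformly by $O(\varepsilon)$ from the static solution $u^0$ for zero force. Hence $W$, as a function of $(x,t)$, converges uniformly as $\varepsilon\to0$. Local estimates for (8) then give $k\to k^0$ locally with all derivatives.

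By Lemma 2, the responses $-u_t/\varepsilon$ are bounded by $\max|\dot m_1|$. They therefore converge, locally with all derivatives, to the bounded periodic solution of (9) with $\alpha=(k^0)^2$ and $b=\dot m_1$. This solution is a response by Lemma 1 and is unique by Lemma 2. In particular $\dot\kappa/\varepsilon$ converges uniformly to its boundary quantity $j$.

The limiting equation is linear and invariant under time shifts. For $b=e^{i\nu t}$ its solution is $e^{i\nu t}\delta(w)$, where

$$(1+i\nu)\delta=(\alpha\delta')'-w\delta',\qquad\delta(0)=1,\qquad|\delta|\le1 .$$

In the variable $\zeta=\sqrt\nu\,w$, the equation tends to $i\delta=\Lambda(0)^2\delta_{\zeta\zeta}$ as $\nu\to\infty$. So $\delta$ converges locally in $C^1$ to the bounded solution $e^{-\sqrt i\,\zeta/\Lambda(0)}$. This gives

$$j=\Lambda(0)(i\nu)^{-1/2}(1+o(1))\,\gamma,$$

which is the high-frequency law known for the firing rate with reset [3,4].

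Now let $\omega=2\pi/T$ and choose $\dot f_1=-\sin\omega t\,(1+\tfrac12\cos n\omega t)$. This force is periodic and single-peaked. As $n\to\infty$, uniformly in $t$,

$$j(t)=j_0(t)-\frac{\Lambda(0)}{2\sqrt{n\omega}}\Big[\sin\omega t\,\cos\big(n\omega t-\tfrac\pi4\big)+o(1)\Big],$$

where the sinusoid $j_0$ belongs to $\gamma=-\sin\omega t$. By rule (c), $j_0$ does not vanish at the zeros of $\sin\omega t$. It therefore has a zero $\hat t$ with $\sin\omega\hat t>0$.

On the interval $|t-\hat t|\le n^{-3/4}$ we have $j_0=o(n^{-1/2})$, so the number of sign changes of $j$ there tends to infinity with $n$. Fix a large $n$ and then a small $\varepsilon$. The rate then has at least $N$ local maxima at which $\dot f<0$. By Theorem 2(ii) they lie in $(t_f,t_m)$. ∎

## 4 Conclusions

The driven first-passage problem reduces exactly to one autonomous diffusion equation, whose boundary data are the noise-free trajectory, the rate and the force. For single-peaked forces, this places the global maximum of the long-time rate strictly between the maxima of the force and of the noise-free trajectory. The delay observed in [1] thus occurs for all parameter values. For a sinusoid it is shorter than $\arctan(\omega)/\omega$, and hence shorter than one relaxation time. For every nonconstant periodic force, the exact instantaneous rate overestimates the true rate at its global maximum.

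The window is optimal when all thresholds are admitted. Its upper end is approached in the high-barrier regime of [1]. Our examples for the lower end have the minimum of the potential beyond the threshold, so a better lower bound may hold when the minimum stays below it. A single-peaked force can produce arbitrarily many local maxima of the rate. We have not decided whether a pure sinusoid always produces just one per period.
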